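\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\B}{{\rm B}}
\newcommand{\Hs}{{\rm H}}
\newcommand{\I}{{\rm I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BP}{\mathrm{BP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Belief Propagation Dominates the High Temperature Expansion\\ of the Ising Model on an Arbitrary Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saade, Krzakala and Zdeborov\'a \cite{SKZ} showed that susceptibility propagation overestimates the correlations of a high temperature Ising ferromagnet. We show that this is the linear part of a nonlinear inequality which holds term by term. On any finite graph, every Taylor coefficient of a magnetization, in the variables $\tanh J_{ij}$ and $\tanh h_i$, is at most as large in modulus as the same coefficient of its belief propagation estimate. As a consequence, one run of belief propagation in an imaginary field bounds the model on a whole polydisc of complex couplings and complex fields. It also determines exactly which polydiscs are free of zeros for all the covers of a given graph. We deduce the optimal joint zero-free polydiscs for graphs of bounded degree, and a sharp zero-free region, valid at all temperatures, for the quantum Ising model in a transverse field.
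\end{abstract}

\section{Introduction}

The Ising model is the basic example of a pairwise graphical model, and the usual testing ground for approximate inference. On a finite simple graph $G=(V,E)$ with $n$ vertices, its partition function is
\begin{equation}
\label{Z}
\mathcal Z=\sum_{s\in\{\pm1\}^V}\exp\Big[\sum_{(ij)\in E}J_{ij}s_is_j+\sum_{i\in V}h_is_i\Big]\,.
\end{equation}
We write $\langle\cdot\rangle$ for the corresponding average, $m_a=\langle s_a\rangle$ for the magnetizations, and $\chi_{ab}=\langle s_as_b\rangle$ for the correlations. We allow the couplings $J_{ij}$ and the fields $h_i$ to be complex. The complex zeros of $\mathcal Z$ locate phase transitions \cite{LY}, and they limit the convergence of series expansions and of the algorithms built on them \cite{Bar,PR}.

Building on work of Fisher \cite{Fisher}, Saade, Krzakala and Zdeborov\'a \cite{SKZ} bounded these quantities with the non-backtracking operator $\B$ and the Bethe Hessian $\Hs$. For positive couplings, vanishing fields and spectral radius $\rho(\B)<1$, they proved
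\begin{equation}
\label{SKZbounds}
\mathcal Z\le 2^n\det(\I-\B)^{-1/2}\prod_{(ij)\in E}\cosh J_{ij}\,,\qquad \chi_{ab}\le(\Hs^{-1})_{ab}\,.
\end{equation}
They also observed that $\Hs^{-1}$ is the output of susceptibility propagation \cite{MM}, that is, the linear response of belief propagation at zero field. Their proof adds positive terms to a positive sum, so it needs positive parameters. Fields are treated by joining all the vertices to an extra spin, which is costly. On a $\Delta$-regular graph with uniform parameters, the triangles through this spin already give $\rho(\B)^3\ge(n-1)\Delta\tanh J\tanh^2h$. At fixed $J$ and $\Delta$, only fields of order $n^{-1/2}$ are covered.

This suggests the following question. Does belief propagation bound the true model at every order in the fields, and does it do so coefficient by coefficient, so that signs and phases play no role? Positivity gives no reason to expect this, because the true series have coefficients of both signs. On a triangle with $\tanh J=t$, for instance, $\chi_{ab}=(t+t^2)/(1+t^3)$, whereas $(\Hs^{-1})_{ab}=(t+t^2)/(1-t^3)$.

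A statement of this kind is classical for the repulsive lattice gas. By the work of Shearer \cite{Shearer} and of Scott and Sokal \cite{SS}, the worst point of a polydisc of activities is its negative corner, and the worst graphs of a given maximum degree are trees. The Ising model also has a reduction to trees, due to Weitz \cite{Weitz}. However, the leaves of that tree are pinned, and a pinned spin has a magnetization of modulus one however small the fields are.

For graphs of maximum degree $\Delta$ in zero field, Weitz's tree gives a zero-free neighborhood of the real uniqueness interval \cite{LSS}, and the disc $|\tanh J|\le\tan\frac{\pi}{4(\Delta-1)}$ \cite{GGH}. By a polymer method, Patel, Regts and Stam \cite{PRS} reached the radius $(1-o(1))/(\Delta-1)$, again in zero field. For a \emph{real} ferromagnetic coupling, Peters and Regts \cite{PeR} found the exact zero-free interval of imaginary fields, which ends at the Yang--Lee edge of the regular tree. Watanabe \cite{Wat} recently compared the magnetizations and first Lee--Yang zeros of a graph and of its covers, also for positive couplings. When couplings and fields are both complex, the closest result we know is that of Barvinok and Barvinok \cite{BB}: $\mathcal Z\ne0$ if, for some $0<\delta<1$ and all $i$,
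\begin{equation}
\label{BBcond}
\sum_j|\Re J_{ij}|\le1-\delta\,,\qquad\sum_j|\Im J_{ij}|\le\delta^2/10\,,\qquad|\Im h_i|\le\delta^2/10\,.
\end{equation}

In this work we answer the question positively, for all graphs (Theorem \ref{th:m}). We then derive an Ising counterpart of Shearer's theorem (Theorems \ref{th:Z} and \ref{th:cover}). For the family of covers of a given graph, the worst point of a polydisc has ferromagnetic couplings and imaginary fields, and the worst case is the universal covering tree. In particular, the interval of Peters and Regts is the diameter of a zero-free polydisc, in which every coupling and every field may carry its own phase.

Our proof removes one edge at a time. The effect of an edge on the true magnetization involves the covariance of its endpoints, which belief propagation neglects. On the other hand, a belief propagation message can travel around a cycle and return to its own edge. Both effects are derivatives of a magnetization with respect to a field. Since a term by term inequality survives differentiation, we can show by induction that the second effect always dominates the first.

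\subsection{Notations and definitions}

The set of neighbors of $i$ is $\partial i$, and the imaginary unit is $\ii$. We put $t_{ij}=\tanh J_{ij}$ and $y_i=\tanh h_i$, so that $\mathcal Z=2^n\,\Xi_G\prod_{(ij)}\cosh J_{ij}\prod_i\cosh h_i$, where
\begin{equation}
\label{Xi}
\Xi_G(t,y)=2^{-n}\sum_{s\in\{\pm1\}^V}\ \prod_{(ij)\in E}(1+t_{ij}s_is_j)\prod_{i\in V}(1+y_is_i)\,.
\end{equation}
This polynomial has constant term $1$. Hence $\log\Xi_G$ and all the averages $\langle\cdot\rangle$ are power series in $(t,y)$. For two power series, we write
\[
f\ll F
\]
if the modulus of each coefficient of $f$ is at most the corresponding coefficient of $F$. The operators of \cite{SKZ} are
\[
\B_{(i\to j),(k\to l)}=t_{kl}\ind(l=i)\ind(k\ne j)\,,\qquad
\Hs_{ij}=\ind(i=j)\Big(1+\sum_{k\in\partial i}\frac{t_{ik}^2}{1-t_{ik}^2}\Big)-\ind(j\in\partial i)\frac{t_{ij}}{1-t_{ij}^2}\,.
\]

Belief propagation combines its messages with the addition law $(x+z)/(1+xz)$ of the hyperbolic tangent. We will use instead the addition law of the ordinary tangent,
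\[
x\oplus z=\frac{x+z}{1-xz}\,,
\]
which is commutative and associative, and has non-negative Taylor coefficients. Consider the equations
\begin{equation}
\label{BP}
X_{i\to j}=y_i\oplus\bigoplus_{k\in\partial i\setminus j}t_{ik}X_{k\to i}\,,\qquad
M_i=y_i\oplus\bigoplus_{k\in\partial i}t_{ik}X_{k\to i}\,.
\end{equation}
They have a unique solution in power series without constant term, and its coefficients are non-negative (section \ref{sec:series}). Since $(\ii x)\oplus(\ii z)=\ii(x+z)/(1+xz)$, the usual belief propagation estimate of $m_a$ is
\begin{equation}
\label{rot}
m_a^{\BP}(t,y)=-\ii\,M_a(t,\ii y)\,.
\end{equation}
Thus $M_a$ is obtained from $m_a^{\BP}$ by replacing each coefficient by its modulus. Finally, the Bethe free energy associated with \eqref{BP} is
\begin{equation}
\label{Phi}
\Phi=\sum_{(ij)\in E}\log\big(1-t_{ij}X_{i\to j}X_{j\to i}\big)-\sum_{i\in V}\log Z_i\,,\qquad
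Z_i=\frac12\sum_{s=\pm1}(1+\ii y_is)\prod_{k\in\partial i}(1+\ii t_{ik}X_{k\to i}s)\,.
\end{equation}

\subsection{Assumptions}

Our inequalities between power series need no assumption. To sum the series, we need a condition that plays the role of $\rho(\B)<1$ in the presence of fields. Fix radii $\tau_{ij}\ge0$ on the edges and angles $\eta_i\in(0,\pi/2)$ on the vertices. Given numbers $u_{k\to i}\ge0$ on the directed edges, set
\begin{equation}
\label{angles}
\theta_{i\to j}=\eta_i+\sum_{k\in\partial i\setminus j}u_{k\to i}\,,\qquad\Theta_i=\eta_i+\sum_{k\in\partial i}u_{k\to i}\,.
\end{equation}
We call $(\tau,\eta)$ \emph{admissible} if $u$ can be chosen so that, for all vertices and directed edges,
\begin{equation}
\label{adm}
\Theta_i<\pi/2\qquad\text{and}\qquad\tau_{ij}\tan\theta_{i\to j}\le\tan u_{i\to j}\,.
\end{equation}
Such a $u$ is called a \emph{certificate}. The associated polydisc is
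\[
D(\tau,\eta)=\{(t,y)\in\mathbb C^E\times\mathbb C^V:\ |t_{ij}|\le\tau_{ij},\ |y_i|\le\tan\eta_i\}\,.
\]
Because $\tanh\ll\tan$, the condition on $y_i$ holds as soon as $|h_i|\le\eta_i$. The region of \cite{SKZ} is exactly the projection of the admissible region on the couplings.

\begin{proposition}
\label{prop:rho}
There exists $\eta$ such that $(\tau,\eta)$ is admissible if and only if $\rho(\B(\tau))<1$.
\end{proposition}

\begin{proof}
Given a certificate, let $x_{i\to j}=\tan\theta_{i\to j}>0$. The tangent is superadditive on $[0,\pi/2)$, so $x_{i\to j}\ge\tan\eta_i+(\B x)_{i\to j}>(\B x)_{i\to j}$. Hence $\rho(\B)<1$. Conversely, if $\rho(\B)<1$, let $f=(\I-\B)^{-1}\mathbf 1$, and take $\eta_i=\epsilon/2$ and $u_{i\to j}=\arctan(\tau_{ij}\tan(\epsilon f_{i\to j}))$. Then $\theta_{i\to j}=\epsilon f_{i\to j}-\epsilon/2+O(\epsilon^3)$, and \eqref{adm} holds for small $\epsilon$.
\end{proof}

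\subsection{Algorithm}

The smallest certificate is found by running belief propagation on the ferromagnet $t=\tau$ in the imaginary field $h=\ii\eta$. In terms of angles this is a real, monotone iteration, and each step takes a number of operations linear in the size of $G$.

\begin{algorithm}[ht]
\caption{Bounds on the polydisc $D(\tau,\eta)$}
\label{alg}
\begin{algorithmic}[1]
\Require Graph $G$, radii $\tau$, angles $\eta$
\State Set $u^{(0)}=0$
\For{$r=0,1,2,\dots$}
\State Compute $\theta^{(r)}$ and $\Theta^{(r)}$ from $u^{(r)}$ by \eqref{angles}
\State If $\Theta^{(r)}_i\ge\pi/2$ for some $i$, stop and report failure
\State Set $u^{(r+1)}_{i\to j}=\arctan\big(\tau_{ij}\tan\theta^{(r)}_{i\to j}\big)$
\EndFor
\Ensure The limits $u^*,\theta^*,\Theta^*$ of the iterates
\end{algorithmic}
\end{algorithm}

By induction on $r$, the iterates are non-decreasing in $r$ and in $\eta$, and they stay below any certificate. Hence $(\tau,\eta)$ is admissible if and only if the algorithm never fails and all $\Theta_i^*<\pi/2$. In that case $u^*$ is a certificate, with equality in the second condition of \eqref{adm}.

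\section{Main results}

The theorems of this section are proved in section \ref{sec:proofs}. The corollaries are proved as they appear.

\subsection{Bound on the magnetizations and correlations}

\begin{theorem}
\label{th:m}
For every finite graph and every vertex $a$,
\begin{equation}
m_a\ll M_a\,.
\end{equation}
Equivalently, each Taylor coefficient of $m_a$ in the variables $(t,y)$ is at most as large in modulus as the same coefficient of $m_a^{\BP}$.
\end{theorem}

Belief propagation is exact on forests, so equality holds for every monomial whose edges contain no cycle. The theorem extends to all the connected correlations.

\begin{corollary}
\label{cor:cum}
Let $D_b=(1+y_b^2)\,\partial/\partial y_b$. The joint cumulant of $s_a,s_{b_1},\dots,s_{b_k}$ satisfies
\[
\langle s_a;s_{b_1};\dots;s_{b_k}\rangle\ll D_{b_1}\cdots D_{b_k}M_a\,.
\]
\end{corollary}

\begin{proof}
The cumulant is obtained from $m_a$ by applying the operators $\partial/\partial h_b=(1-y_b^2)\,\partial/\partial y_b$. Moreover, $f\ll F$ implies $(1-y_b^2)\,\partial f/\partial y_b\ll D_bF$.
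\end{proof}

For $k=1$, the right hand side is the series of susceptibility propagation, up to the signs in \eqref{rot}. Linearizing \eqref{BP} shows that its value at $y=0$ is the generating function $W_{ab}$ of the non-backtracking walks between $a$ and $b$, weighted by the product of the $t_{ij}$ along the walk. By \cite[Lemma 3.1]{SKZ}, $W=\Hs^{-1}$. The lowest order of Theorem \ref{th:m} therefore reads
\begin{equation}
\label{linear}
\chi_{ab}(t,0)\ll W_{ab}=(\Hs^{-1})_{ab}\,,
\end{equation}
which gives back the second bound of \eqref{SKZbounds}.

\subsection{Bound on the partition function}

\begin{theorem}
\label{th:Z}
For every finite graph,
\begin{equation}
\label{Zseries}
\log\Xi_G\ll\Phi-\tfrac12\log\det(\I-\B)\,.
\end{equation}
If $(\tau,\eta)$ is admissible, the series of $\log\Xi_G$ and of the $m_a$ converge absolutely on $D(\tau,\eta)$. On this polydisc,
\begin{equation}
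\label{numeric}
\Xi_G\ne0\,,\qquad|m_a|\le\tan\Theta_a^*\,,\qquad|\log\Xi_G|\le\Phi^*-\tfrac12\log\det(\I-\B(\tau))\,,
\end{equation}
where, in terms of the output of Algorithm \ref{alg},
\[
\Phi^*=\sum_{(ij)\in E}\log\big(1-\tau_{ij}\tan\theta^*_{i\to j}\tan\theta^*_{j\to i}\big)+\sum_{i\in V}\log\frac{\cos\eta_i\prod_{k\in\partial i}\cos u^*_{k\to i}}{\cos\Theta_i^*}\,.
\]
\end{theorem}

The determinant of \cite{SKZ} accounts for the terms that contain no field, and the Bethe free energy for all the others. When all $\tau_{ij}<1$, the determinant can be computed from the Ihara--Bass formula $\det(\I-\B)=\det(\Hs)\prod_{(ij)}(1-\tau_{ij}^2)$ \cite{WF}. For planar graphs, the field-free part of \eqref{Zseries} also follows from the Kac--Ward formula \cite{KW}. Helmuth \cite{Hel} relates that formula to the cluster expansion, and Lis \cite{Lis} uses it to obtain regions of analyticity.

Theorem \ref{th:Z} also controls the error of belief propagation at complex parameters. If $G$ has girth $g$, the series $m_a$ and $m_a^{\BP}$ agree up to degree $g-1$ in $t$, and both are dominated by $M_a$. For admissible $(\tau,\eta)$ and $0\le\lambda\le1$, their sums thus satisfy $|m_a-m_a^{\BP}|\le2\lambda^g\tan\Theta_a^*$ on $D(\lambda\tau,\eta)$.

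\subsection{Relation to the universal cover}

A cover of $G$ is a graph with a homomorphism onto $G$ that is bijective on each neighborhood. The universal cover of a connected graph is the tree of non-backtracking walks from a fixed vertex. Radii and angles are lifted to covers in the obvious way. Belief propagation does not distinguish a graph from its covers, and the next result shows that this is the only loss in our zero-free region.

\begin{theorem}
\label{th:cover}
Let $G$ be connected, $\tau\in[0,\infty)^E$ and $\eta\in(0,\pi/2)^V$. The following are equivalent.
\begin{enumerate}
\item[(i)] $(\tau,\lambda\eta)$ is admissible for every $\lambda\in(0,1)$.
\item[(ii)] For every finite cover $\tilde G$ of $G$, we have $\Xi_{\tilde G}(t,y)\ne0$ whenever $|t_e|\le\tau_e$ and $|y_v|<\tan\eta_v$ for all edges $e$ and vertices $v$ of $\tilde G$.
\item[(iii)] For every finite subtree $T$ of the universal cover and every $\lambda\in(0,1)$, we have $\Xi_T\ne0$ at the point $t_e=\tau_e$, $y_v=\ii\tan(\lambda\eta_v)$.
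\end{enumerate}
\end{theorem}

A particular graph may of course have a larger zero-free polydisc than the family of its covers. The theorem also does not compare $G$ with one given finite cover, which is the subject of the conjecture in \cite{Wat}.

\subsection{Explicit regions}

\begin{corollary}
\label{cor:deg}
Let $\Delta\ge3$, $d=\Delta-1$ and $0<\tau<1/d$. Define
\[
\eta_\Delta(\tau)=\arctan x-d\arctan(\tau x)\,,\qquad x=\sqrt{\frac{1-d\tau}{\tau(d-\tau)}}\,.
\]
On every graph of maximum degree at most $\Delta$, we have $\mathcal Z\ne0$ for all complex couplings and fields such that
\[
|\tanh J_{ij}|\le\tau\qquad\text{and}\qquad|\tanh h_i|\le\tan\eta_\Delta(\tau)\,.
\]
The statement is false for any larger angle. For $\tau\ge1/d$, it is false for any positive angle.
\end{corollary}

\begin{proof}
The function $\theta-d\arctan(\tau\tan\theta)$ has derivative $1-d\tau(1+\tan^2\theta)/(1+\tau^2\tan^2\theta)$. Its maximum on $[0,\pi/2)$ is therefore reached at $\tan\theta=x$, and equals $\eta_\Delta(\tau)>0$. Take $\eta_i=\eta_\Delta(\tau)$, and $u=\arctan(\tau x)$ on all directed edges. Then $\theta_{i\to j}\le\arctan x$. Also $\Theta_i\le\arctan x+\arctan(\tau x)<\pi/2$, because $\tau x^2<1$. So $u$ is a certificate, and Theorem \ref{th:Z} applies.

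On the complete graph $K_{\Delta+1}$ with a uniform angle $\eta$, the iterates of Algorithm \ref{alg} are uniform. Admissibility then forces $\eta=\theta^*-d\arctan(\tau\tan\theta^*)\le\eta_\Delta(\tau)$. For $\eta>\eta_\Delta(\tau)$, Theorem \ref{th:cover} gives a tree of maximum degree at most $\Delta$ with a zero at $t=\tau$ and $h=\ii\lambda\eta$, for some $\lambda<1$. The last claim follows since $\eta_\Delta(\tau)\to0$ as $\tau\to1/d$.
\end{proof}

For a uniform real coupling $\tanh J=\tau$ and a uniform imaginary field, both the absence of zeros and the optimality are due to Peters and Regts \cite{PeR}. The new content is that no choice of phases brings a zero any closer. At the other end, the zero-field slices of these polydiscs fill the open disc $|\tanh J|<1/(\Delta-1)$ considered in \cite[Question 5.3]{PRS}.

The curve $\eta_\Delta$ is also a computational boundary. For fixed $\Delta$, $\tau$ and $\eta<\eta_\Delta(\tau)$, and $(t,y)\in D(\tau,\eta)$, the polynomial $z\mapsto\Xi_G(zt,y)$ has no zero in a fixed disc of radius larger than $1$. The interpolation method \cite{Bar,PR} then approximates $\mathcal Z$ in deterministic polynomial time. Beyond the Yang--Lee edge, for rational $\tau$, approximation is \#P-hard at a dense set of imaginary fields \cite{BGPR}.

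Since Theorem \ref{th:Z} allows arbitrary weights, there is also a version that does not involve the degree.

\begin{corollary}
\label{cor:mf}
Let $0<\alpha<1$. On every graph, if the complex couplings and fields satisfy
\[
\sum_{j\in\partial i}|J_{ij}|\le\alpha\qquad\text{and}\qquad|h_i|\le\eta_\infty(\alpha):=\arccos\sqrt\alpha-\sqrt{\alpha(1-\alpha)}
\]
for all $i$, then $\mathcal Z\ne0$ and $|m_a|\le\sqrt{(1-\alpha)/\alpha}$. For no $\alpha$ can $\eta_\infty(\alpha)$ be increased.
\end{corollary}

\begin{proof}
Let $0\le\gamma<1$ and $0<\Theta<\pi/2$, and assume that $u=\gamma\tan\Theta\le\Theta$. We have $u\ge\gamma\Theta$, the tangent is convex, and $(1-\gamma)\tan\gamma\le\sin\gamma\le\gamma$. Therefore
\begin{equation}
\label{onsager}
\tan\gamma\,\tan(\Theta-u)\le(1-\gamma)\tan\gamma\,\tan\Theta\le u\le\tan u\,.
\end{equation}
Now take $\Theta=\arccos\sqrt\alpha$, $\tau_{ij}=\tan|J_{ij}|$ and $u_{i\to j}=|J_{ij}|\tan\Theta$. Put $\eta_i=\Theta-\sum_{k\in\partial i}u_{k\to i}$, so that $\eta_i\ge\Theta-\alpha\tan\Theta=\eta_\infty(\alpha)>0$. By \eqref{onsager}, $u$ is a certificate with all $\Theta_i=\Theta$, and Theorem \ref{th:Z} applies. Optimality follows from the trees in the previous proof with $J=\alpha/\Delta$, since $\eta_\Delta(\tanh(\alpha/\Delta))\to\eta_\infty(\alpha)$ as $\Delta\to\infty$.
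\end{proof}

For $\alpha=1-\delta$ with $\delta$ small, we have $\eta_\infty\sim\frac23\delta^{3/2}$, against $\delta^2/10$ in \eqref{BBcond}. The imaginary parts of the couplings may now sum to $1-\delta$ instead of $\delta^2/10$. On the other hand, \eqref{BBcond} allows fields with large real parts, which a polydisc does not.

\subsection{The quantum Ising model}

A certificate tolerates very strong couplings along chains, and this lets us pass to a continuous imaginary time. With $\sigma^x_i,\sigma^z_i$ the Pauli matrices, consider the Hamiltonian with unit transverse field
\[
\mathcal H=-\sum_{i\in V}\sigma_i^x-\sum_{(ij)\in E}J_{ij}\sigma_i^z\sigma_j^z-\sum_{i\in V}h_i\sigma_i^z\,.
\]

\begin{theorem}
\label{th:quantum}
Let $\alpha,\eta>0$, and consider the complex parameters with $\sum_{j\in\partial i}|J_{ij}|\le\alpha$ and $|h_i|\le\eta$ for all $i$. If
\begin{equation}
\label{astroid}
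\alpha^{2/3}+\eta^{2/3}<1\,,
\end{equation}
then $\Tr e^{-\beta\mathcal H}\ne0$ for all such parameters, on every graph and for every $\beta>0$. Moreover, the perturbation series of the ground state energy in powers of $(J,h)$ converges at these parameters. If $\alpha^{2/3}+\eta^{2/3}>1$, then $\Tr e^{-\beta\mathcal H}=0$ for some graph, some $\beta>0$ and some such parameters.
\end{theorem}

Convergence of the perturbation series for sufficiently small interactions is classical \cite{KT,BDL}. The point of \eqref{astroid} is that it is explicit, and sharp for the absence of zeros. For the complexity of this model at real parameters, see \cite{Vuong}.

\section{Proofs}
\label{sec:proofs}

\subsection{High temperature expansion}
\label{sec:series}

The relation $\ll$ is preserved by sums, products, partial derivatives, setting a variable to zero, and substitution of series without constant term. In particular, if $f\ll F$ have no constant term, then $1/(1+f)\ll1/(1-F)$. For series with non-negative coefficients, $F\ll F'$ just means that $F'-F$ has non-negative coefficients.

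On the right hand side of \eqref{BP}, each message is multiplied by a variable $t_{ik}$. So if two families of messages agree up to total degree $r$, their images agree up to degree $r+1$. It follows that \eqref{BP} has a unique solution without constant term. This remains true when the $y_i$ are replaced by any series without constant term. The solution is the limit of the iterates $X^{(r)}$ started from $X^{(0)}=0$. Since $\oplus$ has non-negative coefficients, $0\ll X^{(r)}\ll X^{(r+1)}$.

Let $e=(ac)$ be an edge, and denote with a prime the quantities of the graph $G'=G-e$. They do not depend on $t_e$. Expanding the factor $1+t_es_as_c$ in \eqref{Xi} and using $s_a^2=1$ gives
\begin{equation}
\label{delete}
\Xi_G=\Xi_{G'}\,(1+t_e\chi'_{ac})\,,\qquad m_a=\frac{m'_a+t_em'_c}{1+t_e\chi'_{ac}}\,.
\end{equation}
We will also use the fluctuation-dissipation relation in its two forms,
\begin{equation}
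\label{fdt}
\chi'_{ac}-m'_am'_c=(1-y_c^2)\frac{\partial m'_a}{\partial y_c}=(1-y_a^2)\frac{\partial m'_c}{\partial y_a}\,.
\end{equation}

\subsection{Proof of Theorem \ref{th:m}}

We use induction on the number of edges. If $a$ is isolated, then $m_a=y_a=M_a$. Otherwise, choose an edge $e=(ac)$, and assume the theorem for all the vertices of $G'=G-e$.

\medskip\noindent\emph{Upper bound on the true magnetization.}
Let $K$ be the series whose coefficients are the moduli of those of $\chi'_{ac}-m'_am'_c$. By \eqref{fdt} and the induction hypothesis,
\begin{equation}
\label{K}
K\ll(1+y_c^2)\frac{\partial M'_a}{\partial y_c}\qquad\text{and}\qquad K\ll(1+y_a^2)\frac{\partial M'_c}{\partial y_a}\,.
\end{equation}
Since $\chi'_{ac}\ll K+M'_aM'_c$, equation \eqref{delete} gives
\begin{equation}
\label{upper}
m_a\ll\frac{M'_a+t_eM'_c}{1-t_eK-t_eM'_aM'_c}\,.
\end{equation}

\medskip\noindent\emph{Lower bound on the two messages of $e$.}
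Let $p=X_{a\to c}$ and $q=X_{c\to a}$. Define $\tilde y$ by
\[
\tilde y_a=y_a\oplus t_eq\,,\qquad\tilde y_c=y_c\oplus t_ep\,,\qquad\tilde y_i=y_i\quad\text{for }i\ne a,c\,.
\]
The messages of $G$ on the edges other than $e$ solve the equations \eqref{BP} of $G'$, with $\tilde y$ in place of $y$. By uniqueness, they are equal to $X'_{i\to j}(\tilde y)$, where we omit the argument $t$.

Let $\hat y$ be obtained from $y$ by replacing only $y_c$ by $\tilde y_c$. Then $0\ll\hat y_i\ll\tilde y_i$ for all $i$, and $\hat y_a=y_a$. Consequently,
\[
p=y_a\oplus\bigoplus_{k\in\partial a\setminus c}t_{ak}X'_{k\to a}(\tilde y)\ \gg\ y_a\oplus\bigoplus_{k\in\partial a\setminus c}t_{ak}X'_{k\to a}(\hat y)=M'_a(\hat y)\,.
\]
The increment of the field at $c$ satisfies
\[
\hat y_c-y_c=\frac{(1+y_c^2)\,t_ep}{1-y_ct_ep}\gg(1+y_c^2)\,t_ep\,.
\]
All the terms in the Taylor expansion of $M'_a(\hat y)$ in powers of this increment have non-negative coefficients. Keeping the first two and using \eqref{K}, we find
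\[
p\gg M'_a+t_ep\,(1+y_c^2)\frac{\partial M'_a}{\partial y_c}\gg M'_a+t_eKp\,.
\]
Thus $(1-t_eK)p-M'_a$ has non-negative coefficients, and so does its product with $R=1/(1-t_eK)$. The same argument applies with $a$ and $c$ exchanged, using the second bound of \eqref{K}. We obtain
\begin{equation}
\label{pq}
p\gg RM'_a\,,\qquad q\gg RM'_c\,.
\end{equation}

\medskip\noindent\emph{Comparison.}
By \eqref{BP}, $M_a=p\oplus t_eq$. Since $R\gg1$, equation \eqref{pq} gives $pq\gg RM'_aM'_c$. Hence
\[
M_a=\frac{p+t_eq}{1-t_epq}\gg\frac{R\,(M'_a+t_eM'_c)}{1-t_eRM'_aM'_c}=\frac{M'_a+t_eM'_c}{1-t_eK-t_eM'_aM'_c}\,.
\]
This is the right hand side of \eqref{upper}, which closes the induction.\qed

\subsection{Proof of Theorem \ref{th:Z}}

\noindent\emph{Terms that contain a field.}
Let $N_a=\bigoplus_{k\in\partial a}t_{ak}X_{k\to a}$, so that $M_a=y_a\oplus N_a$. We first compute $\partial\Phi/\partial y_a$, by the usual stationarity of the Bethe free energy. Regard the messages in \eqref{Phi} as independent variables, and let $\hat X_{i\to k}$ denote the right hand side of the equation \eqref{BP} for $X_{i\to k}$. For $s=\pm1$, we have $(1+\ii xs)(1+\ii zs)=(1-xz)(1+\ii(x\oplus z)s)$. Using this repeatedly gives
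\[
Z_i=A\,\big(1-t_{ik}X_{k\to i}\hat X_{i\to k}\big)=\bar A\,(1-y_iN_i)\,,
\]
where $A$ and $\hat X_{i\to k}$ do not involve $X_{k\to i}$, and $\bar A$ and $N_i$ do not involve $y_i$. The first form shows that the derivative of \eqref{Phi} with respect to $X_{k\to i}$ vanishes when $\hat X=X$. By the chain rule and the second form, the series $\Phi(t,y)$ satisfies
\begin{equation}
\label{dPhi}
\frac{\partial\Phi}{\partial y_a}=\frac{N_a}{1-y_aN_a}\,,\qquad\Phi(t,0)=0\,.
\end{equation}

Now let $\nu_a$ be the series $m_a$ at $y_a=0$. By Theorem \ref{th:m}, $\nu_a\ll N_a|_{y_a=0}\ll N_a$. Since $\Xi_G=\Xi_G|_{y_a=0}\,(1+y_a\nu_a)$, we get
\[
\frac{\partial\log\Xi_G}{\partial y_a}=\frac{\nu_a}{1+y_a\nu_a}\ll\frac{\partial\Phi}{\partial y_a}\,.
\]
This holds for every $a$, so $\log\Xi_G(t,y)-\log\Xi_G(t,0)\ll\Phi$.

\medskip\noindent\emph{Terms that contain no field.}
Let $L_G=-\frac12\log\det(\I-\B)=\sum_{l\ge1}\Tr\B^l/(2l)$. We show $\log\Xi_G(t,0)\ll L_G$ by induction on the number of edges, both sides being zero when there is none. With $e=(ac)$ and $G'=G-e$, equations \eqref{delete} and \eqref{linear} give
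\begin{equation}
\label{increment}
\log\Xi_G(t,0)-\log\Xi_{G'}(t,0)\ll\sum_{k\ge1}\frac{(t_eW'_{ac})^k}{k}\,.
\end{equation}
On the other hand,
\[
t_e\frac{\partial L_G}{\partial t_e}=\frac12\sum_{l\ge1}\Big[(\B^l)_{(a\to c),(a\to c)}+(\B^l)_{(c\to a),(c\to a)}\Big]\gg\sum_{k\ge1}(t_eW'_{ac})^k\,.
\]
Indeed, each diagonal entry counts the closed, cyclically non-backtracking walks that start with a given orientation of $e$. These include the concatenations of $k\ge1$ blocks, each made of that directed edge followed by a non-backtracking walk in $G'$ back to its origin. Distinct sequences of blocks give distinct walks. Since $L_G=L_{G'}$ at $t_e=0$, the difference $L_G-L_{G'}$ dominates the right hand side of \eqref{increment}. This closes the induction and proves \eqref{Zseries}.

\medskip\noindent\emph{Summation.}
Assume that $(\tau,\eta)$ is admissible, and evaluate the dominating series at $t=\tau$, $y_i=\tan\eta_i$. The series $x\oplus z$ converges at $x,z\ge0$ when $\arctan x+\arctan z<\pi/2$, and its sum is the tangent of this angle. By induction on $r$, the series $X^{(r+1)}_{i\to j}$ therefore has sum $\tan\theta^{(r)}_{i\to j}$. By monotone convergence, $X_{i\to j}$ has sum $\tan\theta^*_{i\to j}$, and then $M_a$ has sum $\tan\Theta^*_a<\infty$.

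By \eqref{dPhi}, $\Phi\ll\sum_ay_aM_a$, so $\Phi$ converges as well. Its sum is $\Phi^*$, as one sees by evaluating the identity $e^{\Phi}\prod_iZ_i=\prod_{(ij)}(1-t_{ij}X_{i\to j}X_{j\to i})$, in which $Z_i$ takes the value $\cos\Theta_i^*/(\cos\eta_i\prod_k\cos u^*_{k\to i})$. The series $L_G$ converges by Proposition \ref{prop:rho}.

Hence the series of $\log\Xi_G$ and $m_a$ converge absolutely on $D(\tau,\eta)$, and obey the bounds in \eqref{numeric}. The formal identity $\Xi_G=\exp(\log\Xi_G)$ then holds pointwise, so $\Xi_G\ne0$. In the same way, the series of $m_a$ sums to the actual magnetization.\qed

\subsection{Proof of Theorem \ref{th:cover}}

(i) $\Rightarrow$ (ii). A certificate on $G$ lifts to a certificate on $\tilde G$. Each point considered in (ii) lies in the polydisc $D(\tau,\lambda\eta)$ of $\tilde G$ for some $\lambda<1$, so Theorem \ref{th:Z} applies.

(ii) $\Rightarrow$ (iii). Add isolated vertices to $T$ until the fibers above all the vertices of $G$ have the same size. Above each edge of $G$, the edges of $T$ form a partial matching between two fibers. Completing these to perfect matchings produces a finite cover $\tilde G$ that contains $T$. Setting all the variables outside $T$ to zero gives $\Xi_{\tilde G}=\Xi_T$.

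(iii) $\Rightarrow$ (i). Suppose that $(\tau,\lambda\eta)$ is not admissible, and take $\lambda<\lambda'<1$. Algorithm \ref{alg} must fail on the input $\lambda'\eta$. Otherwise, by monotonicity, its iterates on the input $\lambda\eta$ would satisfy $\Theta^{(r)}_i\le\pi/2-(\lambda'-\lambda)\eta_i$, and their limit would be a certificate.

Let $r$ be the step at which it fails. On the input $\mu\eta$ with $0\le\mu\le\lambda'$, no failure occurs before step $r$. The angles $\Theta^{(r)}$ are continuous in $\mu$ and vanish at $\mu=0$. So there are a vertex $a$ and a value $\mu\in(0,\lambda']$ with $\Theta_a^{(r)}=\pi/2$.

Let $T$ be the ball of radius $r$ around a lift of $a$ in the universal cover, with $t_e=\tau_e$ and $y_v=\ii\tan(\mu\eta_v)$. Each factor $1+y_vs_v$ is a positive multiple of $e^{\ii\mu\eta_vs_v}$. For $0\le\theta<\pi/2$ and $s'=\pm1$, we have
\[
\sum_{s=\pm1}(1+\tau_ess')\,e^{\ii\theta s}=2(\cos\theta+\ii\tau_es'\sin\theta)=C\,e^{\ii s'\arctan(\tau_e\tan\theta)}\,,
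\]
with $C>0$ independent of $s'$. Summing the spins from the leaves to the root thus reproduces the steps of the algorithm. It shows that $\Xi_T$ is a multiple of $\cos\Theta_a^{(r)}=0$, which contradicts (iii).\qed

\subsection{Proof of Theorem \ref{th:quantum}}

For $0<\alpha<1$, define $\varphi\in(0,\pi/2)$ by $\cos^3\varphi=\alpha$. Then
\begin{equation}
\label{phi}
\sin\varphi-\alpha\tan\varphi=\sin^3\varphi=(1-\alpha^{2/3})^{3/2}\,.
\end{equation}

\noindent\emph{Absence of zeros.}
Assume \eqref{astroid}. After increasing $\alpha$ and $\eta$ slightly, it is enough to treat the open convex set $\Omega$ defined by $\sum_j|J_{ij}|<\alpha$ and $|h_i|<\eta$. We use the standard Suzuki--Trotter representation \cite{Suz}. Let $\ell\ge3$ and $\epsilon=\beta/\ell$. By the Lie product formula,
\[
\mathcal Z_\ell=\Tr\Big[e^{\epsilon\sum_i\sigma_i^x}\,e^{\epsilon(\sum_{(ij)}J_{ij}\sigma^z_i\sigma^z_j+\sum_ih_i\sigma^z_i)}\Big]^\ell
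\]
converges to $\Tr e^{-\beta\mathcal H}$ as $\ell\to\infty$, uniformly on $\Omega$. The matrix elements of $e^{\epsilon\sigma^x}$ are $\frac12e^\epsilon(1+e^{-2\epsilon}ss')$. So for large $\ell$, the quantity $\mathcal Z_\ell$ is a non-zero multiple of the polynomial \eqref{Xi} of the Cartesian product of $G$ with a cycle of length $\ell$. The edges along the cycles have weight $e^{-2\epsilon}$, the copies of $(ij)$ have weight $\tanh(\epsilon J_{ij})$, and the fields are $\epsilon h_i$.

Let $b=\eta+\alpha\tan\varphi$. By \eqref{astroid} and \eqref{phi}, $b<\sin\varphi$. We choose
\begin{itemize}
\item on the copies of $(ij)$, the radius $\tan(\epsilon|J_{ij}|)$, and $u=\epsilon|J_{ij}|\tan\varphi$ in both directions;
\item on the edges along the cycles, the radius $e^{-2\epsilon}$, and $u=(\varphi-\epsilon b)/2$ in both directions;
\item at the copies of $i$, the angle $\epsilon b-\epsilon\tan\varphi\sum_j|J_{ij}|$, which is at least $\epsilon\eta$.
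\end{itemize}
Then $\Theta=\varphi$ at every vertex. For small $\epsilon$, condition \eqref{adm} holds on the copies of $(ij)$ by \eqref{onsager}. On the other edges, it reads
\[
\log\tan\frac{\varphi+\epsilon b}{2}-\log\tan\frac{\varphi-\epsilon b}{2}\le2\epsilon\,.
\]
The left hand side is $2\epsilon b/\sin\varphi+O(\epsilon^3)$, so this also holds for small $\epsilon$, independently of the point of $\Omega$. By Theorem \ref{th:Z}, $\mathcal Z_\ell$ has no zero in $\Omega$ for large $\ell$. The limit is positive at the origin, so it has no zero in $\Omega$ by Hurwitz's theorem.

\medskip\noindent\emph{Ground state energy.}
The functions $\beta^{-1}\log\Tr e^{-\beta\mathcal H}$, taken real at the origin, are therefore holomorphic on $\Omega$. For $\beta\ge1$, their real parts are at most $\|\mathcal H\|+n\log2$, and their values at the origin are bounded. They thus form a locally bounded family. At the real points of $\Omega$, they converge as $\beta\to\infty$ to minus the ground state energy. By Vitali's theorem, this energy extends holomorphically to $\Omega$. Since $\Omega$ is a union of polydiscs centered at the origin, the Taylor series converges on all of $\Omega$.

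\medskip\noindent\emph{Optimality.}
Assume that $\alpha^{2/3}+\eta^{2/3}>1$. Decreasing $\alpha$ if needed, we may assume $\alpha<1$. Take the complete graph on $n$ vertices, with $J_{ij}=\alpha/n$, a uniform field $h$, and $\beta=n$. Suppose that for all $n$ the trace has no zero in the disc $|h|<\eta$. As above, the functions $n^{-2}\log\Tr e^{-n\mathcal H}$ form a locally bounded family on this disc. The Hamiltonian depends only on the total spin. By the classical limit of large spins \cite{Lieb}, these functions converge for real $h$ to
\[
g(h)=\max_{|m|\le1}\Big[\sqrt{1-m^2}+\frac\alpha2m^2+hm\Big]\,.
\]
So the even function $g$ extends holomorphically to the disc. The bracket is strictly concave in $m$, and its maximizer $m=g'(h)$ solves $m/\sqrt{1-m^2}-\alpha m=h$.

The function $w(v)=-\ii g'(\ii v)$ is then real and analytic on $(-\eta,\eta)$, with $w(0)=0$. By analytic continuation from a neighborhood of $0$, it satisfies on this whole interval
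\[
\psi(w(v))=v\,,\qquad\text{where }\psi(w)=\frac{w}{\sqrt{1+w^2}}-\alpha w\,.
\]
Differentiating shows that $\psi'(w(v))\ne0$. But $\psi'$ is positive on $(-\tan\varphi,\tan\varphi)$ and vanishes at its endpoints, so $w(v)$ stays in this interval. Hence $v<\psi(\tan\varphi)=\sin^3\varphi$ for all $v\in(0,\eta)$. By \eqref{phi}, this gives $\alpha^{2/3}+\eta^{2/3}\le1$, a contradiction.\qed

\end{document}
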